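# How to Rank Forecasts by Distance: The Effective Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst comparing imperfect probabilistic forecasts would like the better score to go to the forecast that is closer to the truth. Friedman (1983) called a scoring rule *effective* if this holds for some metric, and showed that the quadratic and spherical rules are effective. Nau (1985) showed that the logarithmic rule is not. We determine all continuous effective rules. With three or more outcomes, including infinitely many, they are exactly the "quadric rules", which come in Euclidean, spherical, and hyperbolic types. This also identifies every continuous metric that admits an effective rule. With two outcomes the class is much larger, and we give an exact criterion for membership.

## 1 Introduction

Forecasts are rarely exactly right. Propriety guarantees that the true distribution gets the best expected score, but in practice a scoring rule is mostly used to choose between forecasts that are all wrong. The winner is then commonly described as being closer to the truth. For which scoring rules is there a distance that justifies this description?

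The question goes back to Friedman (1983) and Nau (1985), who gave examples and obstructions. To our knowledge, neither the rules nor the distances have been classified. The difficulty is that the metric is arbitrary and only its rankings matter. It need not be smooth, come from a norm, or have geodesics.

Our approach resembles an idea of d'Eon, Greenwood, Leyton-Brown, and Wright (2024). They constrain a loss by requiring it to reward unambiguous improvements in *each* of its arguments. Their alignment axioms move the prediction and fix the data, while their counterfactual regularity axiom moves the data and fixes the prediction. The metric of an effective rule is also constrained in both arguments. We show that alternating many small moves of the two kinds forces a rigid geometry.

The result is a complete list. With at least three outcomes, a continuous effective rule must rank forecasts by Euclidean, spherical, or hyperbolic distance, and it is given by one of three formulas. With two outcomes this rigidity disappears, and effectiveness is equivalent to a uniqueness property of certain chains of forecasts.

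*The decision analyst's view: effectiveness.* The closest earlier work is that of Friedman and Nau. Nau showed that effectiveness imposes a transitivity property, which the logarithmic rule violates. He also showed that the $L_1$ and $L_\infty$ metrics admit no effective rule; Gneiting and Raftery (2007) note the same for the Hellinger metric. These results test individual candidates. Ours describe all the candidates that pass.

*The statistician's view: order sensitivity.* Fissler and Ziegel (2019) study the corresponding property for point forecasts. They restrict attention to $\ell^p$ norms and mention general metrics as a direction of interest. Earlier, Savage (1971) and Selten (1998) obtained quadratic rules by requiring the divergence itself to be symmetric. We require only that *some* symmetric function produce the same rankings, which admits two further geometries.

*The geometer's view: flat bisectors.* Busemann (1955) characterized Euclidean, spherical, and hyperbolic spaces among his G-spaces by the flatness of their bisectors. We borrow his idea of reflecting across a bisector. His theorem does not apply here, because it needs distances that add along geodesics, and our alternating argument replaces that assumption. We also use classical methods for recognizing quadrics from their chords and plane sections (see Soltan 2008).

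## 2 Setup and Existing Rules

Let $\mathcal P$ be a convex set of probability distributions on an outcome space, and let $V$ be its linear span. The simplex on $d$ outcomes has dimension $d-1$. We also allow $\mathcal P$ to be infinite-dimensional.

A scoring rule charges a loss $S(f,a)$ when the forecast is $f$ and the outcome is $a$. We write $S(f,p)$ for the expected loss under $p$, and assume that it is finite for all $f,p\in\mathcal P$. Rules that are infinite on the boundary of the simplex are handled by taking $\mathcal P$ to be the interior. The *entropy* and the *divergence* are
$$H(p)=S(p,p),\qquad D_p(f)=S(f,p)-H(p).$$
The rule is *strictly proper* if $D_p(f)>0$ whenever $f\ne p$. In that case $H$ is strictly concave.

Standard rules on finitely many outcomes include the **Brier score** $\|f-e_a\|_2^2$, where $e_a$ is the point mass at $a$, the **spherical score** $-f_a/\|f\|_2$, and the **logarithmic score** $-\log f_a$. For $\alpha>1$, the **power** and **pseudospherical** scores have entropies $-\sum_a p_a^\alpha$ and $-\|p\|_\alpha$. On general spaces, **kernel scores** have a squared Hilbert-space distance as their divergence; the continuous ranked probability score (CRPS) is an example (Gneiting and Raftery 2007). There is also a kernel version of the spherical score (Huszár 2013).

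## 3 Formalizing a Distance-Based Rule

Our main axiom is Friedman's.

**Axiom (Effectiveness (EFF)).** *There is a metric $\rho$ on $\mathcal P$ such that, for all $f,g,p\in\mathcal P$,*
$$S(f,p)\le S(g,p)\iff\rho(f,p)\le\rho(g,p).$$

EFF implies strict propriety. Its additional force comes from the symmetry of $\rho$. The triangle inequality adds nothing, since a monotone transformation can place all nonzero distances in $[1,2]$.

Some comparisons between wrong forecasts hold under every strictly proper rule. They play the role that Pareto improvements play for d'Eon et al.

**Lemma 3.1.** *Let $S$ be strictly proper, and let $q$ lie strictly between $p$ and $g$ on a segment. If $f\ne g$ and $S(f,q)\le S(g,q)$, then $S(f,p)<S(g,p)$.*

*Proof.* The affine function $S(g,\cdot)-S(f,\cdot)$ is negative at $g$ and nonnegative at $q$. It is therefore positive at $p$. ∎

Taking $f=q$ recovers Nau's observation that $D_p$ strictly increases along rays from $p$.

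We need one regularity condition.

**Axiom (Mixture Continuity (MC)).** *For all $f,g,p\in\mathcal P$, the map $t\mapsto S((1-t)f+tg,\,p)$ is continuous on $[0,1]$.*

This condition can be placed on the metric instead. Call $\rho$ *continuous* if every path $t\mapsto(1-t)f+tg$ is continuous with respect to $\rho$.

**Proposition 3.2.** *If $\dim\mathcal P\ge2$ and $S$ is effective for a continuous metric, then $S$ satisfies MC.*

The proof is in Appendix A.

## 4 Quadric Rules

We now describe the rules that satisfy both axioms. For a symmetric bilinear form $M$ on $V$, write $|v|=\sqrt{M(v,v)}$ when $M(v,v)\ge0$. With finitely many outcomes, $M$ is a symmetric matrix and linear functionals are vectors.

**Definition 4.1 (Quadric rule).** *A scoring rule is a quadric rule, with model distance $\delta$, if it has one of the following forms for some symmetric bilinear form $M$ and linear functional $c$ on $V$.*

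- ***Euclidean.*** *A linear functional $w$ is positive on $\mathcal P$, and $M$ is positive definite on $\ker w$. Writing $\hat f=f/w(f)$,*
$$S(f,p)=c(p)+w(p)M(\hat f,\hat f)-2M(\hat f,p),\qquad \delta(f,p)=|\hat f-\hat p|.$$
- ***Spherical.*** *$M$ is positive definite, and*
$$S(f,p)=c(p)-\frac{M(f,p)}{|f|},\qquad \delta(f,p)=\arccos\frac{M(f,p)}{|f||p|}.$$
- ***Hyperbolic.*** *$M$ is positive on $\mathcal P\times\mathcal P$ and negative definite on the $M$-orthogonal complement of each $f\in\mathcal P$, and*
$$S(f,p)=c(p)+\frac{M(f,p)}{|f|},\qquad \delta(f,p)=\operatorname{arcosh}\frac{M(f,p)}{|f||p|}.$$

The name refers to the loss vectors $S(f,\cdot)$, which lie on a paraboloid, an ellipsoid, or a hyperboloid. Our main result is that no other rule qualifies.

**Theorem 4.2.** *Let $\dim\mathcal P\ge2$. A scoring rule satisfies EFF and MC if and only if it is a quadric rule.*

Appendices B and C contain the proof. Its central step rotates a segment about one of its interior points by moving the two endpoints in turn, without ever increasing $\rho$. This yields a comparison between triangles, which forces reflections to preserve lines. It follows that small plane sections of the surface of loss vectors are ellipses, and hence that the surface is a quadric.

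Combining the theorem with Proposition 3.2 classifies the metrics, with no continuity assumption on the rule.

**Corollary 4.3.** *Let $\dim\mathcal P\ge2$. A continuous metric $\rho$ admits an effective rule if and only if the model distance $\delta$ of some quadric rule satisfies*
$$\rho(f,p)\le\rho(g,p)\iff\delta(f,p)\le\delta(g,p)\qquad\text{for all } f,g,p\in\mathcal P.$$

The proof uses only that $\mathcal P$ is convex and that $S$ is affine in $p$. It therefore also covers Bregman losses for a vector mean, by placing their domain in the hyperplane $\{1\}\times\mathbb R^k$.

A segment cannot be rotated inside a line, and the answer for two outcomes is different. Identify $\mathcal P$ with $[0,1]$, and let $S$ be strictly proper. For $x<z$, let $m(x,z)$ be the unique true distribution under which the forecasts $x$ and $z$ tie.

**Definition 4.4 (Balanced chain).** *A sequence $x_0<\dots<x_n$ is a balanced chain with $n$ steps if $x_i=m(x_{i-1},x_{i+1})$ for $0<i<n$.*

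**Theorem 4.5.** *A strictly proper rule on $[0,1]$ that satisfies MC is effective if and only if no two distinct balanced chains have the same endpoints and the same number of steps. In particular, it is effective whenever $-H''$ is the restriction of a positive log-concave function on $\mathbb R$.*

We prove this in Appendix D. The effective binary rules thus form an infinite-dimensional class. For instance, $-H''(x)=e^x$ gives an effective rule that is not a quadric rule.

## 5 Evaluating Existing Scoring Rules

Table 1 applies Theorem 4.2 to the rules of Section 2. The positive entries can be read from Definition 4.1. The remaining claims in this section are proved in Appendix E.

| Rule | Effective | Geometry |
|---|:-:|---|
| Brier, CRPS, strictly proper kernel scores | ✓ | Euclidean |
| Spherical, strictly proper kernel spherical | ✓ | spherical |
| $S_\gamma$ below, with $\gamma\ge1$ | ✓ | hyperbolic |
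| Logarithmic | – | |
| Power, $\alpha\ne2$ | – | |
| Pseudospherical, $\alpha\ne2$ | – | |

*Table 1: Effectiveness with at least three outcomes.*

*Label-symmetric rules.* Most rules in use are unchanged when the outcomes are relabelled. Only a one-parameter family of these is effective.

**Proposition 5.1.** *On the open simplex with $d\ge3$, a label-symmetric rule satisfies EFF and MC if and only if, up to a positive factor and an additive constant, it is the Brier score or*
$$S_\gamma(f,a)=\frac{\gamma-f_a}{\sqrt{\left|\gamma-\|f\|_2^2\right|}},\qquad \gamma<\tfrac1d\ \text{ or }\ \gamma\ge1.$$

The spherical score is $S_0$, and the rules with $\gamma\ge1$ are hyperbolic. The latter are already known to be proper, as instances of the generalized kernel scores of Bolin and Wallin (2023). We have not seen them identified as effective.

*Logarithmic score.* A small example illustrates the failure of transitivity found by Nau.

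**Example 5.2.** *Let $f=(0.6,0.3,0.1)$, $g=(0.3,0.1,0.6)$, and $h=(0.1,0.6,0.3)$. The logarithmic score gives $S(g,f)\approx1.46$ and $S(h,f)\approx1.66$. Shifting the labels cyclically, a compatible metric would need*
$$\rho(f,g)<\rho(f,h)<\rho(g,h)<\rho(f,g).$$

*Diagonal bounded Bregman divergences.* The losses recommended by d'Eon et al. are divergences of entropies $H(p)=-\sum_a b(p_a)$, where $b$ is convex and continuously differentiable on $[0,1]$. They ask whether a further axiom could single out one loss. Within their family, effectiveness does so.

**Proposition 5.3.** *For $d\ge3$, a diagonal bounded Bregman divergence is the divergence of an effective rule if and only if it is a positive multiple of squared $L_2$ error.*

## 6 Conclusions

We set out to find the scoring rules under which a better forecast is a closer one. With three or more outcomes, the continuous rules with this property are the quadric rules. An analyst who wants a score to reflect distance therefore chooses among three geometries and a bilinear form, together with outcome weights in the Euclidean case. With two outcomes, any continuous strictly proper rule with unique balanced chains will do.

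*Limitations and Future Work.* Our classification leaves out rules for which both the score and the metric are discontinuous. We do not know whether such effective rules exist with three or more outcomes. Theorem 4.5 concerns closed intervals, and the metric constructed in its proof is not continuous. It would also be useful to know whether a rule that is approximately effective must be close to a quadric rule.

## References

Albers, P.; and Tabachnikov, S. 2018. Introducing symplectic billiards. *Advances in Mathematics* 333.

Bolin, D.; and Wallin, J. 2023. Local scale invariance and robustness of proper scoring rules. *Statistical Science* 38.

Busemann, H. 1955. *The Geometry of Geodesics*. Academic Press.

d'Eon, G.; Greenwood, S.; Leyton-Brown, K.; and Wright, J. R. 2024. How to evaluate behavioral models. *AAAI*. arXiv:2306.04778.

Fissler, T.; and Ziegel, J. F. 2019. Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics* 13.

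Friedman, D. 1983. Effective scoring rules for probabilistic forecasts. *Management Science* 29(4).

Gneiting, T.; and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102.

Huszár, F. 2013. *Scoring Rules, Divergences and Information in Bayesian Machine Learning*. PhD thesis, University of Cambridge.

Kieffer, J. C. 1983. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Transactions on Information Theory* 29.

Nau, R. F. 1985. Should scoring rules be "effective"? *Management Science* 31(5).

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.

Selten, R. 1998. Axiomatic characterization of the quadratic scoring rule. *Experimental Economics* 1.

Soltan, V. 2008. Convex solids with planar midsurfaces. *Proceedings of the American Mathematical Society* 136.

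# Appendices

- Appendix A proves Proposition 3.2.
- Appendix B proves the geometric part of Theorem 4.2, on a single triangle.
- Appendix C passes from triangles to $\mathcal P$ and completes that proof.
- Appendix D proves Theorem 4.5.
- Appendix E proves the claims of Section 5.

A *triangle* is the convex hull of three affinely independent members of $\mathcal P$. When $\dim\mathcal P\ge2$, any three members lie in a triangle.

We will often recover a rule from its entropy. Let $S$ be strictly proper and satisfy MC, and put $f_t=(1-t)f+tp$. The concave function $H(f_t)$ is continuous and has the continuous supergradient $S(f_t,p)-S(f_t,f)$. It is therefore $C^1$ on $[0,1]$, and
$$S(f,p)=H(f)+\frac{d}{dt}H(f_t)\Big|_{t=0^+}.\tag{1}$$

## A Proof of Proposition 3.2

It suffices to show that $S(g_t,p)\to S(f,p)$ as $t\downarrow0$, where $g_t=(1-t)f+tg$. Take a triangle containing $f,g,p$. Regard each $\ell_u=S(u,\cdot)$ as a vector in the three-dimensional space of affine functions on this triangle.

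Fix $u\ne f$ in the triangle, and set $A=\ell_u-\ell_f$ and $A_t=\ell_u-\ell_{g_t}$. The function $A$ takes both signs. At each point where $A\neq0$, effectiveness and continuity of $\rho$ give $A_t$ the same sign for small $t$. Every limit point of $A_t/\|A_t\|$ is thus nonnegative where $A>0$ and nonpositive where $A<0$. Hence $A_t/\|A_t\|\to A/\|A\|$.

Repeat this with a third point $u'$, obtaining $A'$ and $A_t'$. By strict propriety, none of $\ell_f,\ell_u,\ell_{u'}$ is a convex combination of the other two, so $A$ and $A'$ are linearly independent. Since $A_t-A_t'=A-A'$, convergence of the two directions forces $A_t\to A$. Thus $\ell_{g_t}\to\ell_f$. ∎

## B Effective Rules on a Triangle

Assume EFF and MC. Fix a triangle, and identify its interior with an open set $\Omega\subset\mathbb R^2$.

By (1), the concave function $H$ has two-sided directional derivatives on $\Omega$, so it is $C^1$ there. The map $\xi=-\nabla H$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set $\Omega^*$. Define the finite convex function
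$$C(\eta)=\sup_{p\in\Omega}\{\eta\cdot p+H(p)\},\qquad\eta\in\mathbb R^2.$$
Then, for $f,p\in\Omega$,
$$S(f,p)=C(\xi(f))-\xi(f)\cdot p.\tag{2}$$
The point $f$ is a subgradient of $C$ at $\xi(f)$ and depends continuously on $\xi(f)$. So $C$ is $C^1$ on $\Omega^*$, with $\nabla C(\xi(f))=f$. As this gradient is injective, $C$ is strictly convex on every segment in $\Omega^*$.

For $q\in\Omega$ and $t\ge0$, put
$$h_q(\eta)=C(\eta)-\eta\cdot q-H(q),\qquad K(q,t)=\{\eta\in\mathbb R^2:h_q(\eta)\le t\}.$$
We have $h_q(\xi(f))=D_q(f)$. The function $h_q$ is convex and nonnegative, and vanishes only at $\xi(q)$. Hence $K(q,t)$ is compact and convex.

If $K(q,t)$ lies in an open set $O$, then so does $K(q',t')$ for all nearby $(q',t')$. To see this, take a closed disc containing $K(q,t)$ in its interior. The inequality $h_q>t$ holds on the boundary of the disc and on the part of the disc outside $O$. By compactness it persists under perturbation, and convexity keeps $K(q',t')$ inside the disc.

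Call an open disc $U\subset\Omega$ *small* if, for some $T$, we have $K(q,T)\subset\Omega^*$ and $D_q(f)<T$ for all $q,f\in U$. By the previous paragraph with $t=0$, every point of $\Omega$ lies in a small disc.

The first lemma says that bending a straight hinge brings its ends closer, even when the hinge is also rotated.

**Lemma B.1.** *Let $q,a,b,a',b'$ lie in a small disc. Suppose that $q$ lies strictly between $a$ and $b$, that $q\notin[a',b']$, and that*
$$D_q(a')=D_q(a),\qquad D_q(b')=D_q(b).$$
*Then $\rho(a',b')<\rho(a,b)$.*

*Proof.* The set $\{f\in\Omega:D_q(f)\le T\}$ is compact, and $D_q$ is continuous and strictly increasing along rays from $q$. So for each unit vector $e$ and each $0<t\le T$, the ray in direction $e$ contains a unique point $u(t,e)$ with $D_q=t$. By compactness and uniqueness, $u$ is continuous.

Write $a=u(s,e)$, $b=u(t,-e)$, and $a'=u(s,e')$. Since $b'\ne u(t,-e')$, Lemma 3.1 gives $S(b',a')<S(u(t,-e'),a')$. By continuity, this remains true when $t$ is replaced by some $t'\in(0,t)$. Hence
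$$\rho(a',b')<\rho(a',u(t',-e')).\tag{3}$$

Choose unit vectors $e=e_0,\dots,e_n=e'$ with $\|e_{i+1}-e_i\|\le\pi/n$. Set
$$t_i=t-\tfrac in(t-t'),\qquad a_i=u(s,e_i),\qquad b_i=u(t_i,-e_i).$$
We move the two endpoints alternately.

*First endpoint.* The point $q$ lies strictly between $b_i$ and $a_i$, and the forecasts $a_i,a_{i+1}$ tie under $q$. Lemma 3.1 gives
$$\rho(a_{i+1},b_i)\le\rho(a_i,b_i).$$

*Second endpoint.* Extend $A=S(b_{i+1},\cdot)-S(b_i,\cdot)$ affinely to $\mathbb R^2$. We have $A(b_i)\ge0$ and $A(q)=-(t-t')/n$. Therefore $A\le-(t-t')/n$ on the ray from $q$ in direction $e_i$. The point $a_{i+1}$ is within $\pi R/n$ of that ray, where $R$ is the diameter of $\Omega$.

By (2), $\|\nabla A\|=\|\xi(b_{i+1})-\xi(b_i)\|$. The map $\xi\circ u$ is uniformly continuous for levels in $[t',t]$, so these norms are bounded, uniformly in $i$, by some $\varepsilon_n\to0$. For large $n$,
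$$A(a_{i+1})\le\frac{\pi R\varepsilon_n-(t-t')}{n}<0.$$
Thus $\rho(a_{i+1},b_{i+1})<\rho(a_{i+1},b_i)$.

Symmetry of $\rho$ lets us chain the two kinds of move. We obtain $\rho(a',u(t',-e'))<\rho(a,b)$, and (3) completes the proof. ∎

We next use the Bertrand–Brunn theorem (see Soltan 2008): *a planar convex body is bounded by an ellipse if the midpoints of every family of parallel chords are collinear.*

**Lemma B.2.** *If $t>0$ and $K(q,t)\subset\xi(U)$ for a small disc $U$, then $K(q,t)$ is bounded by an ellipse.*

*Proof.* Choose $t_1>t$ with $K(q,t_1)\subset\xi(U)$, and let $W=\{f\in\Omega:D_q(f)<t_1\}\subset U$. Take arbitrary orthonormal coordinates $(x,y)$ with origin $q$, and let $N$ be the $x$-axis. In these coordinates, $h_q$ and $C$ differ by a constant.

*Reflection across $N$.* Let $f=(x,y)\in W\setminus N$. The vertical line through $\xi(f)$ meets $K(q,t_1)$ in a segment. On this segment $h_q$ is strictly convex, equals $t_1$ at both ends, and has derivative $y\ne0$ at $\xi(f)$. Exactly one other point of the segment has the same value of $h_q$, and the derivative there has the opposite sign. Call that point $\xi(\sigma f)$. Then $\sigma$ is an involution of $W\setminus N$ that exchanges the two sides of $N$. By (2),
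$$D_r(\sigma f)=D_r(f)\qquad\text{for all }r\in N\cap\Omega.$$

*The reflection preserves lines.* Let $a,b\in W$ lie on opposite sides of $N$. Let $[a,b]$ and $[\sigma a,\sigma b]$ cross $N$ at $r$ and $r'$, both of which lie in $U$. If $r\ne r'$, Lemma B.1 at $r$ gives $\rho(\sigma a,\sigma b)<\rho(a,b)$, while the same lemma at $r'$ gives the reverse inequality. So $r=r'$.

Now take $(\alpha,0)\in W$ and $\beta\in\mathbb R$. The line $x=\alpha+\beta y$ contains points of $W$ on both sides of $N$. By what we just showed, $\sigma$ sends all its points in $W\setminus N$ into a single line $x=\alpha+\varphi(\alpha,\beta)y$.

*The map $\varphi(0,\cdot)$ is affine.* If $\sigma(x,y)=(x',y')$, then $\varphi(\alpha,\beta)=(x'-\alpha)/y'$ whenever $\alpha+\beta y=x$. Fix $\beta_0$, and choose three distinct nonzero numbers $y_j$ with $(\beta_0y_j,y_j)\in W$. Near $(0,\beta_0)$, the function $\varphi$ is then affine along the level lines of each $v_j=\alpha+\beta y_j$. The first two families give
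$$\varphi=c_0+c_1v_1+c_2v_2+c_3v_1v_2,$$
and the third forces $c_3=0$. Thus $\varphi(0,\cdot)$ is locally affine, and hence affine on $\mathbb R$. It is an involution because $\sigma$ is. So it is either the identity or $\beta\mapsto\lambda-\beta$ for a constant $\lambda$.

*Midpoints of chords.* Write the upper and lower boundaries of $K(q,t)$ as graphs of functions $k_+$ and $k_-$. At a boundary point $\xi(f)$, the normal is $f=(x,y)$, so the slope is $-x/y$. The reflection pairs the two ends of each vertical chord, so
$$-k_-'=\varphi(0,-k_+').$$
The identity is impossible, since $k_+$ is strictly concave and $k_-$ is strictly convex. Therefore $k_+'+k_-'$ is constant, and the midpoints of the vertical chords are collinear. The coordinates were arbitrary, so the Bertrand–Brunn theorem applies. ∎

Let $\Sigma\subset\mathbb R^3$ be the graph of $C$ over $\Omega^*$. By (2), it is the surface of loss vectors, written in linear coordinates.

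**Lemma B.3.** *Some nonzero polynomial of degree at most two vanishes on $\Sigma$.*

*Proof.* For $(q,t)$ as in Lemma B.2, the plane $z=\eta\cdot q+H(q)+t$ meets $\Sigma$ exactly in an ellipse. Call these ellipses *loops*. We use two facts about them.

First, every plane close to the plane of a loop also cuts a loop, because the hypothesis of Lemma B.2 is an open condition. Second, any two distinct points sufficiently close to a given point of $\Sigma$ lie on a common loop. Indeed, if they correspond to forecasts $f$ and $g$, take $q\in[f,g]$ under which these tie, and put $t=D_q(f)$. This level tends to zero as $f$ and $g$ approach the given point.

Choose points $x_1,\dots,x_6$ in cyclic order on a loop $\Gamma_0$. Tilt its plane slightly about the line $x_1x_3$ to get a loop $\Gamma_1$, and about the line $x_2x_4$ to get a loop $\Gamma_2$. The two new planes meet in a line through the intersection of the chords $x_1x_3$ and $x_2x_4$. That intersection lies inside $\Gamma_1$. So the line meets $\Gamma_1$ in two points, and these also lie on $\Gamma_2$.

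Polynomials of degree at most two form a ten-dimensional space. Hence some nonzero $\Phi$ among them vanishes at these two points, at three further points on each of $\Gamma_1$ and $\Gamma_2$, and at $x_5$. A polynomial of degree at most two that vanishes at five points of an ellipse vanishes on the whole ellipse. So $\Phi$ vanishes on $\Gamma_1\cup\Gamma_2$.

For $x\in\Sigma$ near $x_6$, the plane through $x,x_5,x_1$ is close to the plane of $\Gamma_0$ and cuts a loop. The plane of $\Gamma_0$ crosses $\Gamma_1$ and $\Gamma_2$ transversally, so this new loop meets them in four points near $x_1,\dots,x_4$. Together with $x_5$, these are five distinct zeros of $\Phi$. Thus $\Phi(x)=0$.

Let $Z$ be the interior, relative to $\Sigma$, of the zero set of $\Phi$. We have shown that $Z$ is nonempty. If $x$ lies in the closure of $Z$ in $\Sigma$, then every point near $x$ shares a loop with a point of $Z$. The polynomial vanishes on an arc of that loop, and hence on all of it. So $x\in Z$. Since $\Sigma$ is connected, $Z=\Sigma$. ∎

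We restate this in terms of entropy. A *relation* on a convex subset of $\mathcal P$ is an identity
$$\kappa H^2+wH+Q=0,\tag{4}$$
where $\kappa\in\{0,1\}$, $w$ is linear, and $Q$ is a quadratic form on the span of the subset. When $\kappa=0$, we require that $w$ not vanish identically.

**Lemma B.4.** *Every triangle carries a relation.*

*Proof.* The surface $\Sigma$ is $C^1$ and contains no segment. By the affine classification of real quadrics, it lies on an ellipsoid, a two-sheeted hyperboloid, or an elliptic paraboloid; every other two-dimensional quadric is ruled. Regard its points $\ell_f=S(f,\cdot)$ as linear functionals on the span of the triangle. By propriety, the tangent directions at $\ell_f$ are the functionals that vanish at $f$.

In the first two cases, the quadric has an equation $G(\ell-c,\ell-c)=1$ with $G$ nondegenerate. Let $M$ be the inverse form. Tangency gives $\ell_f-c=\lambda M(f,\cdot)$ for some $\lambda$ depending on $f$, and the equation gives $\lambda^2M(f,f)=1$. Evaluating at $f$ yields
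$$(H(f)-c(f))^2=M(f,f).$$

In the third case, there are linear coordinates $p\mapsto(w(p),Lp)\in\mathbb R\times\mathbb R^2$ in which the quadric consists of the functionals
$$p\mapsto c(p)+\|z\|^2w(p)-2z\cdot Lp,\qquad z\in\mathbb R^2.$$
Tangency at $\ell_f$ gives $w(f)z=Lf$, so
$$w(f)(H(f)-c(f))=-\|Lf\|^2.$$

Both identities have the form (4). They extend to the closed triangle because $H$ is continuous along segments. ∎

## C Proof of Theorem 4.2

For the next two lemmas, assume EFF and MC, and let $\dim\mathcal P\ge2$. As before, $f_t=(1-t)f+tp$.

**Lemma C.1.** *The set $\mathcal P$ carries a relation. If $\kappa=0$, then $w$ can be taken positive on $\mathcal P$.*

*Proof.* In any relation with $\kappa=0$, the function $w$ has no zero. Otherwise, take $f,p$ with $w(f)=0\ne w(p)$. Then $Q(f)=0$, and $H(f_t)=-Q(f_t)/(t\,w(p))$ is affine for $t>0$. This contradicts strict concavity.

The relation on a triangle therefore restricts to a relation on each of its segments. A relation on a segment is unique up to scale, because the graph of $H$ has no three collinear points and five such points determine a conic. Two segments with a common endpoint lie in a triangle, so they have the same $\kappa$. Any two segments can be joined by a third, so $\kappa$ is the same everywhere.

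If $\kappa=1$, define $w(p)$ from the relation on any segment with endpoint $p$. Two such segments lie in a triangle, so the choice does not matter. The resulting function agrees with the coefficient on every triangle.

If $\kappa=0$, fix $o\in\mathcal P$. Define $w(p)$ from the relation on $[o,p]$, scaled so that $w(o)=1$. Since $o,p,q$ lie in a triangle, $w(p)/w(q)$ equals the ratio given by the relation on $[p,q]$. So $w$ is positive and is proportional to the coefficient on every segment.

In both cases $w$ is affine on $\mathcal P$, so it extends linearly to $V$. Moreover, $Q=-\kappa H^2-wH$ is a polynomial of degree at most two on every segment. On the relative interior of any polytope in $\mathcal P$, interpolation in each coordinate shows that $Q$ is a polynomial. Its restrictions to lines bound its degree by two and extend the formula to the boundary. Homogenizing gives a unique quadratic form on the span of the polytope. By uniqueness these forms are compatible, and they define a quadratic form on $V$. ∎

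**Lemma C.2.** *Any relation as in Lemma C.1 makes $S$ a quadric rule.*

*Proof.* Note that every $v\in V$ equals $\alpha f-\beta p$ for some $f,p\in\mathcal P$ and $\alpha,\beta\ge0$.

Suppose $\kappa=0$, and let $M$ be the bilinear form of $Q$. Then $H(f)=-M(f,f)/w(f)$, and (1) gives the Euclidean formula with $c=0$. Hence
$$D_p(f)=w(p)\,M(\hat f-\hat p,\hat f-\hat p).$$
Every vector in $\ker w$ is a multiple of some $\hat f-\hat p$. Strict propriety therefore makes $M$ positive definite on $\ker w$.

Suppose $\kappa=1$. Put $c=-w/2$ and $J=H-c$, and let $M$ be the bilinear form of $c^2-Q$. Then $J(f)^2=M(f,f)$. Differentiating along $f_t$ and using (1) gives
$$J(f)\,(S(f,p)-c(p))=M(f,p).$$
If $J(f)=0$, then $M(f,\cdot)=0$, so $J(f_t)^2=t^2J(p)^2$. By continuity $J(f_t)=tJ(p)$, contradicting strict concavity. So $J$ has a constant sign $\epsilon\in\{-1,1\}$, and
$$S(f,p)=c(p)+\epsilon\,\frac{M(f,p)}{|f|}.$$
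Strict propriety now reads
$$\epsilon M(f,p)>\epsilon|f||p|\qquad(f\ne p).\tag{5}$$

If $\epsilon=-1$, then (5) gives $M(v,v)>(\alpha|f|-\beta|p|)^2$ for $v=\alpha f-\beta p$ with $f\ne p$ and $\alpha\beta>0$. Every other vector is a multiple of a distribution. So $M$ is positive definite, and the rule is spherical.

If $\epsilon=1$, then $M$ is positive on $\mathcal P\times\mathcal P$. Take a polytope in $\mathcal P$, a point $o$ in its relative interior, and a nonzero $v$ in its span with $M(o,v)=0$. For small $s>0$, the vector $o+sv$ is a positive multiple of a member of $\mathcal P$ other than $o$. Applying (5) gives
$$M(o,o)^2>M(o,o)\left(M(o,o)+s^2M(v,v)\right),$$
so $M(v,v)<0$. Thus $M$ has signature $(+,-,\dots,-)$ on the span of every polytope. It is consequently negative definite on the orthogonal complement of each $f\in\mathcal P$, and the rule is hyperbolic. ∎

These lemmas prove necessity in Theorem 4.2.

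For sufficiency, MC is clear from the formulas. In each case, $\delta$ is the standard Euclidean, spherical, or hyperboloid distance between rescaled distributions. Distinct distributions are never proportional, so $\delta$ is a metric on $\mathcal P$. The divergence $D_p(f)$ equals, respectively,
$$w(p)\,\delta(f,p)^2,\qquad |p|\,(1-\cos\delta(f,p)),\qquad |p|\,(\cosh\delta(f,p)-1).$$
For fixed $p$, each is strictly increasing in $\delta(f,p)$. This proves EFF. ∎

## D Proof of Theorem 4.5

Balanced chains are orbits of the symplectic billiard (Albers and Tabachnikov 2018) on the curve of loss vectors. The minimization below is the usual area principle for such orbits. The log-concavity argument parallels the uniqueness theory of optimal quantizers (see Kieffer 1983).

The entropy is $C^1$ and strictly concave. So $\mu=-dH'$ is a finite atomless measure with full support, and (1) gives
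$$S(z,p)-S(x,p)=\int_x^z(u-p)\,d\mu(u).$$
Hence $m(x,z)$ is the $\mu$-mean of $[x,z]$. With the convention $m(x,x)=x$, it is continuous and strictly increasing in each argument. In particular, any step of a balanced chain determines the neighboring steps.

**Necessity.** Under EFF, all steps of a balanced chain have the same $\rho$-length. By Lemma 3.1, enlarging an interval strictly increases its $\rho$-length.

Take distinct $n$-step chains with $x_0=x_0'$. They differ at the next point, say $x_1<x_1'$, so the primed chain has longer steps. If $x_i<x_i'$ and $x_{i+1}\ge x_{i+1}'$, then a longer step lies inside a shorter one, which is impossible. By induction, $x_n<x_n'$.

**Sufficiency.** Assume the uniqueness condition, and define
$$E(x,y)=\iint_{x<u<v<y}(v-u)\,d\mu(u)\,d\mu(v).$$
As a function of $y\in[x,z]$, the sum $E(x,y)+E(y,z)$ has Stieltjes differential
$$\mu([x,z])\,(y-m(x,z))\,d\mu(y).$$
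It is therefore uniquely minimized at $y=m(x,z)$.

Fix $n$ and distinct endpoints, and minimize $\sum_iE(x_{i-1},x_i)$ over nondecreasing sequences. A minimizer exists and satisfies the balance equations. One step of length zero would force all steps to have length zero, so the minimizer is a balanced chain. By hypothesis, it is the only one. Comparison with equally spaced points bounds its cost by $\mu([0,1])^2/n$.

It follows that a balanced chain containing a given step $a<b$ has at most $\mu([0,1])^2/E(a,b)$ steps. So this step lies in a unique maximal balanced chain $x_0<\dots<x_n$. Define
$$r(a,b)=(x_n-x_0)-n.$$
This quantity takes the same value on all steps of a chain. We claim that it strictly decreases when $[a,b]$ shrinks.

Fix $a$ and $k$. Map each $z>a$ to the point following $a$ in the $k$-step chain from $a$ to $z$. This map is continuous, since limits of chains satisfy the balance equations and chains are unique. It is injective, and it tends to $a$ as $z\downarrow a$. Hence it is strictly increasing. So shortening the first step of a chain from $a$ produces a chain with equally many steps that ends closer to $a$. The same holds for chains running leftward from $a$.

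Now replace $b$ by $b'\in(a,b)$. The step to the left of $a$, if there is one, also shortens, by monotonicity of $m$. So $(a,b')$ lies in an $n$-step chain of strictly smaller span. Either that chain is maximal, or the maximal chain has more steps. As spans lie in $(0,1]$, both cases give $r(a,b')<r(a,b)$. Moving $a$ is symmetric, which proves the claim.

Set $\rho(a,b)=\rho(b,a)=1+e^{r(a,b)}$ for $a<b$, and $\rho(a,a)=0$. All nonzero values lie in $(1,2]$, so $\rho$ is a metric. By the claim, it ranks forecasts on the same side of $p$ as $S$ does.

Suppose instead that $f<p<g$. If $p=m(f,g)$, the scores tie and so do the distances. If $p<m(f,g)$, then $f$ has the lower score, and some $g'\in(p,g)$ satisfies $m(f,g')=p$. Thus
$$\rho(f,p)=\rho(p,g')<\rho(p,g).$$
The case $p>m(f,g)$ is symmetric. This proves EFF.

**Log-concave weights.** Let $-H''=\omega$, where $\omega$ is positive and log-concave on $\mathbb R$, and use $\omega$ to extend $m$ to $\mathbb R$. For $s>0$, the ratio $\omega(u+s)/\omega(u)$ is nonincreasing in $u$. Therefore $m(x+s,z+s)\le m(x,z)+s$.

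Suppose that two distinct $n$-step chains share their endpoints. Exchanging them if necessary, we have $s=\max_i(x_i'-x_i)>0$. At the first index attaining this maximum,
$$x_i'=m(x_{i-1}',x_{i+1}')<m(x_{i-1}+s,x_{i+1}+s)\le x_i+s,$$
a contradiction. ∎

## E Proofs for Section 5

**Proposition 5.1.** Average the relation of Lemma C.1 over all permutations of the labels. Since $H$ is invariant, the result is again a relation. Its $w$ is constant on the simplex, and its $Q$ is invariant. In Lemma C.2, $c$ is then constant and $M=\alpha I+\beta\mathbf 1\mathbf 1^{\mathsf T}$.

The Euclidean case gives the Brier score. In the other cases $M$ is nondegenerate, so $\alpha\ne0$, and we put $\gamma=-\beta/\alpha$. Positive definiteness means that $\alpha>0$ and $\gamma<1/d$. In the hyperbolic case $\alpha<0$, because this eigenvalue has multiplicity at least $d-1\ge2$. Positivity of $M(f,f)$ on the open simplex then means that $\gamma\ge1$. Both cases give $S_\gamma$. Conversely, these matrices satisfy Definition 4.1. ∎

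**Negative entries in Table 1.** By Proposition 5.1, the entropy of a label-symmetric rule satisfying EFF and MC is a smooth function of $\|p\|_2^2$ on the open simplex. Its gradient therefore lies in the span of $\mathbf 1$ and $p$. For the listed rules, this would make $\log p_a$ or $p_a^{\alpha-1}$ an affine function of $p_a$ across the coordinates of $p$. When three coordinates are distinct, strict concavity or convexity rules this out. ∎

**Proposition 5.3.** Squared $L_2$ error is the divergence of the Brier score, which is effective. Conversely, suppose that $H(p)=-\sum_ab(p_a)$ gives an effective rule. By Proposition 5.1, $H(p)=\Psi(\|p\|_2^2)$ on the open simplex, where $\Psi(s)$ is either affine or of the form $c_0+c_1\sqrt{|\gamma-s|}$ with $c_1\ne0$.

Consider the three directions $e_1-e_2$, $e_2-e_3$, and $e_3-e_1$. Each summand $b(p_a)$ is constant along at least one of them. So the mixed third difference of $H$ in these directions vanishes. Since $H$ is smooth, passing to derivatives gives
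$$0=(\partial_1-\partial_2)(\partial_2-\partial_3)(\partial_3-\partial_1)H=8\,\Psi'''(\|p\|_2^2)\,(p_1-p_2)(p_2-p_3)(p_3-p_1).$$
The square root has a nowhere vanishing third derivative, so $\Psi$ is affine. Continuity extends the formula to the closed simplex, and strict concavity makes the divergence a positive multiple of squared $L_2$ error. ∎
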